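\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Gr}{\mathcal G}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[$H_\infty$ problem with an arbitrary form]{Solvability of the $H_\infty$ problem with an arbitrary quadratic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the strict infinite horizon $H_\infty$ problem for a stabilizable and detectable linear system, with output feedback and a quadratic form subject to no sign condition. Suppose that the form, maximized over the disturbances invisible to the controller, is negative for one control direction at one frequency. We prove that the problem then has a stabilizing solution if and only if two inertia conditions hold at each frequency separately. In the remaining case the problem is convex, and controllers of the order of the plant suffice. For state feedback with an indefinite state weight, solvability in the first case is equivalent to the existence of any Hermitian solution of the Riccati inequality. In that setting we also find the exact condition for periodic controllers. An example with three states shows that the necessary controller order is unbounded, and that periodic controllers can succeed where all time-invariant ones fail.
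\end{abstract}

\maketitle

\section{Introduction and Problem statement}

Consider the real linear system
\begin{equation}\label{sys}
\dot x=Ax+B_uu+B_ww,\qquad y=Cx+Dw,
\end{equation}
with state $x\in\R^n$, control $u\in\R^p$, disturbance $w\in\R^q$ and measurement $y\in\R^r$, where $p,q,r\ge1$. Let $F(x,u,w)$ be a real quadratic form. A real controller
\begin{equation}\label{con}
\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy
\end{equation}
of any finite order is called \emph{admissible} if the closed loop is exponentially stable and there is $\epsilon>0$ such that
\begin{equation}\label{perf}
\int_0^\infty F(x,u,w)\,dt\le-\epsilon\int_0^\infty|w|^2\,dt
\end{equation}
for all $w\in L_2(0,\infty)$ and zero initial state. We ask when an admissible controller exists, assuming nothing about the signs of $F$. Throughout the paper $(A,B_u)$ is stabilizable and $(C,A)$ is detectable, as is necessary for stabilization.

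If $F(x,u,0)\ge0$, the answer is classical. For the regular $H_\infty$ problem it consists of two Riccati equations, whose stabilizing solutions must be semidefinite and satisfy a coupling condition \cite{DGKF}. Linear matrix inequalities cover singular problems \cite{GA} and the other forms of this sign \cite{SGC}. Willems and Trentelman \cite{WT} treat general supply rates, but they require dissipativity on a half-line and tie the number of free inputs to the signature of the form. In all these results stability and causality have a price, which is expressed by the sign and coupling conditions. For an arbitrary $F$ the problem need not be convex, and we know of no earlier necessary and sufficient condition.

Our starting point is the case posed by Kissi \cite{Kissi}:
\begin{equation}\label{sf}
y=x,\qquad F=x^*Gx+u^*\Gamma_uu-w^*\Gamma_ww,\qquad \Gamma_u>0,\quad\Gamma_w>0,
\end{equation}
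where $G$ is any symmetric matrix. With $B=(B_u,B_w)$ and $\Gamma=\diag(\Gamma_u,-\Gamma_w)$ it leads to the Riccati inequality
\begin{equation}\label{ric}
HA+A^*H+G-HB\Gamma^{-1}B^*H<0.
\end{equation}
Continuing work of Barabanov \cite{Bar}, Kissi states a criterion for \eqref{ric}: an integer-valued function, which counts imaginary eigenvalues of a Hamiltonian matrix according to their Krein types, must be nonnegative. A solution of \eqref{ric} need not yield a stabilizing feedback, so this criterion does not by itself settle the control problem.

We show that everything depends on whether there is a \emph{concave frequency} (Definition \ref{def}). In case \eqref{sf}, when $A$ has no imaginary eigenvalues, this is a frequency at which
$$\Gamma_u+B_u^*(-i\omega I-A^*)^{-1}G(i\omega I-A)^{-1}B_u$$
has a negative eigenvalue. The results are as follows.

\begin{enumerate}
\item[(a)] If there is a concave frequency, an admissible controller exists if and only if the pointwise conditions \eqref{FC} hold (Theorem \ref{main}). Thus one negative direction on one frequency band, however narrow, removes the price of stability and causality in all channels at once.
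\item[(b)] If there is none, the problem is convex in the Youla parameter, and controllers of order $n$ suffice (Theorem \ref{special}). Together with (a), this makes solvability decidable for rational data.
\item[(c)] In case \eqref{sf} with a concave frequency, an admissible dynamic controller exists if and only if \eqref{ric} has a Hermitian solution. No sign or stability property of the solution is required. Equivalently, the counting function $s$ of \eqref{s} is nonnegative (Theorem \ref{state}).
\item[(d)] In the same setting an admissible periodic controller exists if and only if $s\equiv0$ or $\int s(\omega)\,d\omega>0$ (Theorem \ref{periodic}). This contrasts with the classical problem, in which time-varying controllers give no advantage \cite{FF,KPT}.
\end{enumerate}
All these statements concern the strict inequality \eqref{perf} on the infinite horizon. We do not require it on finite horizons.

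The main step is an approximation theorem for matrix polynomials in the gap metric (Theorem \ref{approx}). In the scalar case it describes the chordal limits of polynomials on a circle, about which Nestoridis asked in \cite{Nes}. It is well known that analytic functions can approximate continuous data on a proper arc at the cost of growth on the complementary arc; see for instance \cite{BLP}. Our construction starts from this idea. The difficulty is to keep the inequality on the complementary arc as well, when only one direction of growth is allowed there.

\section{Frequency conditions and Hamiltonian matrices}

We begin with necessary conditions. Extend $F$ to a Hermitian form. A subspace is \emph{negative} for a form if the form is negative definite on it. Let $\nu(V)$ be the largest dimension of an $F$-negative subspace of $V$. For real $\omega$ put
$$P_\omega=\{(x,u,w)\in\C^{n+p+q}:\ i\omega x=Ax+B_uu+B_ww\},$$
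and let $P_\infty$ be the subspace $x=0$. For $\omega\in\overline\R=\R\cup\{\infty\}$ put
\begin{align*}
U_\omega&=\{(x,u,w)\in P_\omega:\ w=0\},\\
N_\omega&=\{(x,u,w)\in P_\omega:\ u=0,\ Cx+Dw=0\}.
\end{align*}
The space $U_\omega$ consists of the oscillations produced by the control alone, and $N_\omega$ of those which the controller cannot see. By detectability, $U_\omega\cap N_\omega=0$.

\begin{definition}\label{def}
A frequency $\omega\in\overline\R$ is concave if $\nu(N_\omega+U_\omega)>\dim N_\omega$.
\end{definition}

If $F\ge0$ on $U_\omega$, then $\omega$ is not concave. So the classical problems have no concave frequencies.

Let \eqref{con} be stabilizing, and let $Z$ be the closed loop transfer matrix from $w$ to $(x,u,w)$. By Parseval's identity and time invariance, \eqref{perf} holds for some $\epsilon>0$ exactly when the range of $Z(i\omega)$ is negative for every $\omega\in\overline\R$. This range is a $q$-dimensional subspace of $P_\omega$. It contains $N_\omega$, as one sees by taking $\xi=0$. Hence an admissible controller can exist only if
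\begin{equation}\label{FC}
N_\omega\ \text{is negative}\quad\text{and}\quad\nu(P_\omega)\ge q\qquad\text{for all }\omega\in\overline\R.
\end{equation}

We also use the strict Kalman--Yakubovich lemma \cite{Yak}, in the form \cite[Theorem 1.6]{Meg}, which needs no controllability. Applied to the closed loop, it says that a stabilizing controller is admissible if and only if some real symmetric matrix $\mathcal H=(\mathcal H_{ij})_{i,j=1}^2$ satisfies
\begin{equation}\label{KYP}
2\re\begin{pmatrix}x\\ \xi\end{pmatrix}^{\!*}\mathcal H\begin{pmatrix}Ax+B_uu+B_ww\\ A_c\xi+B_cy\end{pmatrix}+F(x,u,w)<0
\end{equation}
for all $(x,\xi,w)\ne0$. Here $y=Cx+Dw$ and $u=C_c\xi+D_cy$.

Now take the case \eqref{sf}. Vectors of $N_\omega$ have the form $(0,0,w)$, so $N_\omega$ is negative and $F$-orthogonal to $U_\omega$. Therefore $\omega$ is concave exactly when $F$ takes a negative value on $U_\omega$. Put
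$$R=\begin{pmatrix}A&-B\Gamma^{-1}B^*\\-G&-A^*\end{pmatrix},\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.$$
Since $(A-i\omega I,\ B)$ has rank $n$, the bordered matrix
$$\begin{pmatrix}G&0&(A-i\omega I)^*\\0&\Gamma&B^*\\A-i\omega I&B&0\end{pmatrix}$$
has $n+\nu(P_\omega)$ negative eigenvalues. The Schur complement of $\Gamma$ in it is $JR-i\omega J$. Writing $\nu_-$ for the number of negative eigenvalues, we obtain
\begin{equation}\label{s}
s(\omega):=\nu_-(JR-i\omega J)-n=\nu(P_\omega)-q.
\end{equation}
So in case \eqref{sf} condition \eqref{FC} means that $s\ge0$ on $\R$. The function $s$ is lower semicontinuous, vanishes for large $|\omega|$, and can jump only where $i\omega$ is an eigenvalue of $R$. It plays the role of the counting function of \cite{Kissi}. We shall not use the results of that paper.

\section{Special Transformation}\label{transf}

We pass to the Youla parameter \cite{YJB}. Choose real $K$ and $L$ such that $A+B_uK$ and $A+LC$ are Hurwitz, and set
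$$\dot{\hat x}=A\hat x+B_uu-L\sigma,\qquad \sigma=y-C\hat x,\qquad u=K\hat x+v.$$
For $\tilde x=x-\hat x$ we have
\begin{align*}
\dot{\tilde x}&=(A+LC)\tilde x+(B_w+LD)w,\qquad \sigma=C\tilde x+Dw,\\
\dot x&=(A+B_uK)x-B_uK\tilde x+B_uv+B_ww.
\end{align*}
Thus $\sigma=Tw$ with a stable transfer matrix $T$. Any stable proper real rational $Q$ gives a stabilizing controller \eqref{con} by the rule $v=Q\sigma$.

At each $\omega\in\overline\R$ the frequency response $(v,w)\mapsto(x,u,w)$ is a bijection of $\C^p\times\C^q$ onto $P_\omega$. Indeed, $w$ determines $\tilde x$, and then $v=u-K(x-\tilde x)$. It maps $\C^p\times0$ onto $U_\omega$. It also maps $0\times\ker T$ onto $N_\omega$, because each of the conditions $(v,\sigma)=0$ and $(u,y)=0$ forces $\hat x=0$ and hence implies the other. Let $\Pi=(\Pi_{ij})_{i,j=1}^2$ be the matrix of $F|_{P_\omega}$ in these coordinates, and write $\Pi[v,w]$ for the corresponding form.

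Replace the Laplace variable $\lambda$ by $\zeta=(1-\lambda)/(1+\lambda)$. Then $\Pi$ and $T$ become continuous rational functions on the unit circle $\T$. They are \emph{real}, by which we mean $X(\bar\zeta)=\overline{X(\zeta)}$. The controller given by $Q$ is admissible if and only if
\begin{equation}\label{Q}
\begin{pmatrix}QT\\ I\end{pmatrix}^{\!*}\Pi\begin{pmatrix}QT\\ I\end{pmatrix}<0\quad\text{on }\T.
\end{equation}
In particular $Q$ may be any polynomial in $\zeta$ with real matrix coefficients. Condition \eqref{FC} becomes
\begin{equation}\label{FC2}
0\times\ker T(\zeta)\ \text{is $\Pi(\zeta)$-negative},\quad \nu_-(\Pi(\zeta))\ge q\qquad\text{for all }\zeta\in\T,
\end{equation}
and concavity at a point $\zeta_0$ becomes
\begin{equation}\label{CC}
\nu_-\bigl(\Pi(\zeta_0)|_{\C^p\times\ker T(\zeta_0)}\bigr)>\dim\ker T(\zeta_0).
\end{equation}

\section{Special case}

Assume in this section that no frequency is concave. This is weaker than $F(x,u,0)\ge0$, but two classical conclusions remain true.

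\emph{Convexity.} Suppose that \eqref{FC2} holds, since otherwise \eqref{Q} has no solutions. At the points where $T$ has maximal rank, let $E$ be the orthogonal projector onto $\ker T$. It is a bounded rational function on $\T$, so it extends continuously to all of $\T$, and $TE=0$. Define the continuous rational form
$$\tilde\Pi[v,w]=\max_{w'\in\operatorname{ran}E}\Pi[v,w+w']-|Ew|^2.$$
The maximum exists because $0\times\operatorname{ran}E$ is negative. Since $Tw'=0$, inequality \eqref{Q} holds for $\Pi$ if and only if it holds for $\tilde\Pi$. If $\tilde\Pi[v,0]<0$ at a point of maximal rank, then $\C v\times\ker T$ is negative, and that point is concave. Hence $\tilde\Pi_{11}\ge0$ on $\T$, and the solutions of \eqref{Q} form a convex set.

\emph{No poles on the axis.} Let a controller, stabilizing or not, satisfy \eqref{KYP}. Suppose that its closed loop matrix has an eigenvector $(x_0,\xi_0)$ with eigenvalue $i\omega$. Consider the span of $(x_0,\xi_0,0)$ and of the triples $(x,\xi,w)=(x,0,w)$ that come from $N_\omega$. Its dimension is $\dim N_\omega+1$, since a nonzero vector of $N_\omega$ has $w\ne0$. On this span the first term of \eqref{KYP} vanishes. So the map $(x,\xi,w)\mapsto(x,u,w)$ sends it injectively onto a negative subspace of $N_\omega+U_\omega$. Then $\omega$ is concave, contrary to our assumption. Thus \eqref{KYP} excludes imaginary eigenvalues.

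\emph{Reduction of order.} Take an admissible controller of order $k>n$, with closed loop matrix $\mathcal A$ and with a matrix $\mathcal H$ as in \eqref{KYP}. Choose a real vector $\xi_0\ne0$ with $\mathcal H_{12}\xi_0=0$. After a small change of $\mathcal H_{22}$ we have $\beta=\xi_0^*\mathcal H_{22}\xi_0\ne0$. In suitable controller coordinates, $\mathcal H=\diag(\mathcal H',\beta)$.

Delete the last controller state $\xi_k$. The reduced controller satisfies \eqref{KYP} with $\mathcal H'$, as one sees by putting $\xi_k=0$. We must show that its closed loop matrix $\mathcal A'$ is Hurwitz.

Add the term $-t\beta\xi_k$, where $t\ge0$, to the original equation for $\dot\xi_k$. This adds $-2t\beta^2|\xi_k|^2$ to \eqref{KYP}. So the new closed loop matrices $\mathcal A_t$ have no imaginary eigenvalues, and by continuity they are all Hurwitz. We have
$$\det(\lambda I-\mathcal A_t)=\det(\lambda I-\mathcal A)+t\beta\det(\lambda I-\mathcal A').$$
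Divide by $t\beta$ and let $t\to\infty$. By Hurwitz's theorem on zeros, $\mathcal A'$ has no eigenvalues in the open right half-plane. It has none on the axis either, so the reduced controller is admissible. Repeating this step, we obtain the following result.

\begin{theorem}\label{special}
Suppose that no frequency is concave. Then the stable solutions $Q$ of \eqref{Q} form a convex set. If an admissible controller exists, there is one of order at most $n$.
\end{theorem}

In this case \eqref{FC} is not sufficient. For $\dot x=x+u+2w$, $y=x$ and $F=u^2-w^2$ we have $s\equiv0$. But stability forces the transfer function from $w$ to $u$ to equal $-2$ at $\lambda=1$, so its modulus cannot stay below $1$ on the axis.

\section{Approximation by polynomials}

Let $\Gr$ be the Grassmannian of $r$-dimensional subspaces of $\C^p\times\C^r$, with the gap metric
$$d(V,V')=\max\{\operatorname{dist}(z,V'):\ z\in V,\ |z|=1\}.$$
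An open ball of radius less than $1$ about $V$ is connected, since it consists of the graphs of the operators $V\to V^\perp$ in a norm ball.

We identify a $p\times r$ matrix $X$ with its graph $\{(X\sigma,\sigma):\sigma\in\C^r\}$, and call the other points of $\Gr$ \emph{infinite}. They form a proper complex analytic subset. Removing them from a connected open set therefore leaves a connected dense subset. Clearly
\begin{equation}\label{gap}
|(X'-X)\sigma|\le\delta\,|(X\sigma,\sigma)|\ \text{ for all }\sigma\quad\Longrightarrow\quad d(X,X')\le\delta.
\end{equation}
In particular $d(X,X')\le\|X-X'\|$.

We first need continuous sections. Let $\mathcal M$ be $\Gr$ or $\C^{p\times r}$, and let $\Omega\subset\T\times\mathcal M$ be open, with nonempty connected fibres $\Omega_\zeta$. A compact subset of one fibre lies in all nearby fibres. So $\T$ can be divided into finitely many closed arcs, each carrying a constant section, and any finite set may be included among the division points. At each division point, join the two adjacent constants by a path in the fibre, and run through this path over a short arc around the point. The path can be made to pause at any given point of the fibre. This proves the first part of the next lemma. For the second part, prescribe real values at $\pm1$ and reflect the upper half of the section.

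\begin{lemma}\label{select}
Let $\Omega$ be as above, and let $(\zeta_j,X_j)\in\Omega$ be finitely many points with distinct $\zeta_j$. There is a continuous section of $\Omega$ equal to $X_j$ near each $\zeta_j$. It can be chosen real if $\Omega$ is invariant under conjugation, the fibres $\Omega_{\pm1}$ contain real points, and all $\zeta_j$ lie in the open upper half-circle.
\end{lemma}

Now let $\gamma:\T\to\Gr$ be a continuous real map with an infinite value $\gamma(\zeta_0)$. By symmetry we may assume $\operatorname{Im}\zeta_0\ge0$. Fix $0<\epsilon<1$. We shall construct a real polynomial within $4\epsilon$ of $\gamma$.

\emph{Step 1: many directions from one infinite point.} Let $\mathcal B$ be the open ball of radius $\epsilon/2$ about $\gamma(\zeta_0)$. Choose an open arc $I_0$ of the upper half-circle with $\gamma(I_0)\subset\mathcal B$. In a basis matrix of $\gamma(\zeta_0)$ the lower $r\times r$ block is singular. Perturbing it to rank $r-1$, we find in $\mathcal B$ a point
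$$V_\infty=\C(a,0)+\{(M\sigma,\sigma):\ c_0\sigma=0\},$$
where $a$ is a nonzero column, $c_0$ is a nonzero row, and $M$ is a matrix.

For a nonzero row $c$ and a number $\mu\ne0$, the graph of $M+\mu ac$ is spanned by $\{(M\sigma,\sigma):c\sigma=0\}$ and the vector
$$(a,0)+\mu^{-1}|c|^{-2}(Mc^*,c^*).$$
It therefore tends to $V_\infty$ as $c\to c_0$ and $|\mu|\to\infty$. Choose \emph{linearly independent} rows $c_1,\dots,c_r$ close to $c_0$, and multiply $a$ by a large constant. Then $M+\mu ac_j\in\mathcal B$ for all $j$ and all $|\mu|\ge1/2$.

Apply Lemma \ref{select} to $\{(\zeta,X)\in\T\times\C^{p\times r}:d(X,\gamma(\zeta))<\epsilon\}$. The fibres over $\pm1$ contain real matrices because the subspaces $\gamma(\pm1)$ have real bases. We get a real continuous matrix function $X_0$ with $d(X_0,\gamma)<\epsilon$, equal to $M+ac_j$ on disjoint closed arcs $I_j\subset I_0$, $j=1,\dots,r$.

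Put $M_j=M$ and $a_j=a$ for $j\le r$. For $r<j\le2r$ define $I_j,M_j,a_j,c_j$ by conjugating the objects with index $j-r$. Then for all $j\le 2r$ and $\zeta\in I_j$,
\begin{equation}\label{line}
X_0(\zeta)=M_j+a_jc_j,\qquad d(M_j+\mu a_jc_j,\gamma(\zeta))<\epsilon\quad\text{if }|\mu|\ge\tfrac12.
\end{equation}

\emph{Step 2: growth along these directions.} We construct scalar polynomials $f_{jm}$, $m=1,2,\dots$, with three properties:
\begin{enumerate}
\item[(i)] $f_{jm}\to0$ uniformly on $\T\setminus I_j$ as $m\to\infty$;
\item[(ii)] $|f_{jm}|\to\infty$ uniformly on a fixed arc $I_j'\subset I_j$;
\item[(iii)] $|1+f_{jm}|\ge1/2$ on $\T$.
\end{enumerate}
Let $j\le r$. Take an open arc whose closure lies in the interior of $I_j$. Let $\varphi$ be an automorphism of the unit disc that maps this arc onto the right half-circle. The functions $f=\exp(2\pi m\varphi)$ satisfy (i) and (ii).

To check (iii), write $\varphi=\alpha+i\beta$ at a point of $\T$, so that $\alpha^2+\beta^2=1$. If $2\pi m|\alpha|\ge1$, then $|f|\le1/e$ or $|f|\ge e$. Otherwise
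$$0\le2\pi m(1-|\beta|)\le2\pi m\alpha^2<\frac1{2\pi m},$$
and so $\re f>0$. In both cases $|1+f|\ge1-1/e>0.6$. Let $f_{jm}$ be a Taylor polynomial of $f$ with error less than $1/(10m)$ on $\T$. For $j>r$ conjugate the coefficients of $f_{j-r,m}$.

Choose a Laurent polynomial $X$ with real coefficients such that $\|X-X_0\|<\epsilon$ on $\T$, and put
$$X_m=X+\sum_{j=1}^{2r}f_{jm}a_jc_j,\qquad m\ge1.$$
This Laurent polynomial is real. For large $m$ it is within $2\epsilon$, in norm, of $M_j+(1+f_{jm})a_jc_j$ on $I_j$, and of $X_0$ outside the arcs. By (iii) and \eqref{line},
\begin{equation}\label{three}
d(X_m,\gamma)<3\epsilon\quad\text{on }\T\text{ for large }m.
\end{equation}
Notice that the principal part of $X_m$ at $\zeta=0$ does not depend on $m$.

\emph{Step 3: removal of the pole.} By the matrix Fej\'er--Riesz theorem \cite{Ros}, a Laurent polynomial that is positive definite on $\T$ equals $W^*W$ there, for some matrix polynomial $W$ invertible on the closed unit disc. Write
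$$I+X_m^*X_m=W_m^*W_m.$$
Then $|W_m\sigma|=|(X_m\sigma,\sigma)|$ on $\T$. Hence $\|W_m^{-1}\|\le1$ and $\|X_mW_m^{-1}\|\le1$ on $\T$. On $I_j'$ it follows from (i) that
$$|f_{jm}|\,|a_j|\,|c_jW_m^{-1}|\le1+\|X\|+o(1).$$
By (ii), $c_jW_m^{-1}\to0$ uniformly on $I_j'$.

These row functions are holomorphic and uniformly bounded in the disc. Apply to their entries the Poisson estimate for the logarithm of the modulus. It shows that $c_jW_m^{-1}\to0$ uniformly on compact subsets of the open disc. Since $c_1,\dots,c_r$ form a basis, the same is true of the whole matrix $W_m^{-1}$. Thus every Taylor coefficient of $W_m^{-1}$ at zero tends to zero.

Let $Y_m$ be the principal part of $X_mW_m^{-1}$ at zero. It is also the principal part of $XW_m^{-1}$, and $X$ is fixed. So $\max_\T\|Y_m\|\to0$. Put
$$Q=X_m-Y_mW_m=(X_mW_m^{-1}-Y_m)W_m.$$
The first expression shows that $Q$ is a Laurent polynomial, and the second that it has no pole at zero. Hence $Q$ is a polynomial. For large $m$ we have on $\T$
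$$|(Q-X_m)\sigma|\le\epsilon\,|W_m\sigma|=\epsilon\,|(X_m\sigma,\sigma)|\quad\text{for all }\sigma.$$
Since $X_m$ is real, this bound also holds for $\overline{Q(\bar\zeta)}$, and therefore for the mean of the two polynomials. So we may take $Q$ real. By \eqref{gap} and \eqref{three}, $d(Q,\gamma)<4\epsilon$.

If $\gamma$ is not real, the same construction works with the reflections omitted and with no restriction on the position of $I_0$. We have proved the following theorem.

\begin{theorem}\label{approx}
A continuous map $\gamma:\T\to\Gr$ with at least one infinite value is a uniform limit of matrix polynomials in the gap metric. If $\gamma$ is real, the polynomials can be chosen with real coefficients.
\end{theorem}

If $\gamma$ has no infinite value, uniform convergence to $\gamma$ in the gap metric is ordinary uniform convergence. Such a $\gamma$ is a limit of polynomials exactly when its entries belong to the disc algebra. So Theorem \ref{approx} completes the description of all the limits.

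\section{General case}

We now admit concave frequencies. Let $\Pi=\Pi^*$ and $T$ be any continuous real matrix functions on $\T$, of sizes $(p+q)\times(p+q)$ and $r\times q$. Assume \eqref{FC2}, and assume \eqref{CC} at some point $\zeta_0$.

Let $\Omega$ be the set of pairs $(\zeta,V)\in\T\times\Gr$ for which the subspace
$$\{(v,w):\ (v,T(\zeta)w)\in V\}$$
is $\Pi(\zeta)$-negative. A matrix $Q$ belongs to $\Omega_\zeta$ exactly when it satisfies the inequality in \eqref{Q} at $\zeta$. The set $\Omega$ is invariant under conjugation. It is also open, even if the rank of $T$ varies. Indeed, its complement is the projection of the compact set of all $(\zeta,V,v,w)$ with $|(v,w)|=1$, $(v,T(\zeta)w)\in V$ and $\Pi(\zeta)[v,w]\ge0$.

Fix $\zeta$ and let $k$ be the rank of $T(\zeta)$. Choose bases in $\C^q$ and $\C^r$, real if $\zeta=\pm1$, in which $T(w_1,w_2)=(w_1,0)$ with $w_1\in\C^k$. By \eqref{FC2} the Schur complement
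$$\Pi'[v,w_1]=\max_{w_2}\Pi[v,(w_1,w_2)]$$
is well defined and has at least $k$ negative eigenvalues. A subspace $V$ belongs to $\Omega_\zeta$ if and only if $V\cap(\C^p\times\C^k\times0)$ is $\Pi'$-negative. For a matrix $Q=(Q_1,Q_2)$ this means that the graph of $Q_1$ is $\Pi'$-negative, while $Q_2$ is free.

The $\Pi'$-negative subspaces of dimension $k$ form a nonempty open set. This set is connected. To see this, split $z=z_-+z_+$ along the negative and nonnegative spectral subspaces of $\Pi'$. As $t$ decreases from $1$ to $0$, the maps $z\mapsto z_-+tz_+$ carry any negative subspace, through negative subspaces of the same dimension, into the negative spectral subspace. The Grassmannian of the latter is connected.

Removing the infinite points, we see that the matrices in $\Omega_\zeta$ form a nonempty connected set. They are dense in $\Omega_\zeta$, so $\Omega_\zeta$ is connected. For $\zeta=\pm1$ there is a real negative subspace of dimension $k$, and a small real perturbation makes it a graph. Thus $\Omega_{\pm1}$ contain real matrices.

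At $\zeta_0$, condition \eqref{CC} gives a vector $a$ with $\Pi'[a,0]<0$. Put $k'=\max(k,1)$ and extend $\C(a,0)$ to a $\Pi'$-negative subspace of dimension $k'$. Add to it $r-k'$ of the last $r-k$ coordinate axes of $\C^r$. The result is an infinite point of $\Omega_{\zeta_0}$. By openness and symmetry, some fibre over the open upper half-circle also contains an infinite point.

Lemma \ref{select} now gives a real continuous section $\gamma$ of $\Omega$ with an infinite value. By compactness, every map uniformly close to $\gamma$ is again a section of $\Omega$. Theorem \ref{approx} therefore yields the following.

\begin{theorem}\label{circle}
Let $\Pi=\Pi^*$ and $T$ be continuous and real. If \eqref{FC2} holds, and \eqref{CC} holds at some point, then \eqref{Q} has a polynomial solution $Q$ with real coefficients.
\end{theorem}

By Section \ref{transf} this polynomial defines an admissible controller. Since \eqref{FC} is necessary, we arrive at our main result.

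\begin{theorem}\label{main}
Let $(A,B_u)$ be stabilizable, let $(C,A)$ be detectable, and let $F$ be a real quadratic form for which at least one frequency is concave. An admissible controller exists if and only if, for every $\omega\in\overline\R$, the form $F$ is negative definite on $N_\omega$ and has at least $q$ negative squares on $P_\omega$.
\end{theorem}

Theorems \ref{special} and \ref{main} together cover every form $F$. The existence of a concave frequency, condition \eqref{FC}, and the existence of an admissible controller of order at most $n$ are first order statements about real numbers. By Tarski's theorem \cite{Tar}, the existence of an admissible controller of unrestricted order is therefore decidable when the data are rational numbers.

Return to the case \eqref{sf}. Suppose that an admissible controller exists. In \eqref{KYP} we may assume that $\mathcal H_{22}$ is invertible. Put
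$$H=\mathcal H_{11}-\mathcal H_{12}\mathcal H_{22}^{-1}\mathcal H_{21},\qquad\xi=-\mathcal H_{22}^{-1}\mathcal H_{21}x,\qquad w=\Gamma_w^{-1}B_w^*Hx.$$
For $x\ne0$, inequality \eqref{KYP} becomes
$$x^*(HA+A^*H+G+HB_w\Gamma_w^{-1}B_w^*H)x+2\re x^*HB_uu+u^*\Gamma_uu<0.$$
The last two terms sum to at least $-x^*HB_u\Gamma_u^{-1}B_u^*Hx$, so $H$ solves \eqref{ric}.

Next let $H$ be any Hermitian solution of \eqref{ric}. On the vectors $(x,Hx)$ the form of $JR-i\omega J$ equals the form of the left side of \eqref{ric}. Hence $s(\omega)\ge0$. Theorem \ref{main} closes the circle of implications.

\begin{theorem}\label{state}
In case \eqref{sf}, suppose that there is a concave frequency. The following are equivalent:
\begin{enumerate}
\item[(a)] there is an admissible controller \eqref{con};
\item[(b)] the Riccati inequality \eqref{ric} has a Hermitian solution;
\item[(c)] $s(\omega)\ge0$ for all $\omega\in\R$.
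\end{enumerate}
\end{theorem}

The equivalence of (b) and (c) is a frequency form of the criterion in \cite{Kissi}. The new assertion is that they imply (a).

\section{Periodic controllers}

We stay in case \eqref{sf} and assume that there is a concave frequency. The coefficients of \eqref{con} may now be continuous $h$-periodic functions of time. Admissibility is defined as before. Put
$$\kappa=\frac{2\pi}h,\qquad s_h(\theta)=\sum_{k\in\mathbb Z}s(\theta+k\kappa).$$
We show that an admissible $h$-periodic controller exists exactly when $s_h\ge0$.

\emph{Necessity.} Fix $\theta$. Choose $m$ so that for $|k|>m$ we have $s(\theta+k\kappa)=0$ and $F\ge0$ on $U_{\theta+k\kappa}$. This is possible because $\Gamma_u>0$. Since the system is real, \eqref{perf} extends to complex inputs. Apply it to
$$w(t)=\sum_{|k|\le m}w_ke^{i(\theta+k\kappa)t},$$
cut off at a large time, and divide by that time. In the limit,
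$$\sum_{k\in\mathbb Z}F(x_k,u_k,w_k)\le-\epsilon\sum_{|k|\le m}|w_k|^2.$$
Here $(x_k,u_k,w_k)\in P_{\theta+k\kappa}$ are the harmonics of the steady state response, and they depend linearly on the input. For $|k|>m$ we have $w_k=0$, so these terms are nonnegative. Hence $\bigoplus_{|k|\le m}P_{\theta+k\kappa}$ has a negative subspace of dimension $(2m+1)q$. By \eqref{s}, $s_h(\theta)\ge0$.

\emph{Sufficiency.} Let $s_h\ge0$. The component of $w$ in $\ker B_w$ can be split off $\Gamma_w$-orthogonally without changing $s$ or admissibility, and the case $B_w=0$ is trivial. So we assume that $B_w$ has a left inverse $B_w^+$. Put $u=Kx+v$ with $A+B_uK$ Hurwitz. Let $\Phi(\omega)$ be the matrix of $F|_{P_\omega}$ in the coordinates $(v,w)$. It is continuous and tends to $\Gamma$ as $|\omega|\to\infty$.

We use the standard lifting of periodic systems \cite{BP}. For a signal $z=(v,w)$ put
$$\tilde z(\zeta)=\sum_{j\ge0}z(\cdot+jh)\,\zeta^j\in L_2(0,h).$$
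For $\zeta=e^{-i\theta h}$ define an operator $\Theta(\zeta)$ on $L_2(0,h)$ by
$$\Theta(\zeta)\bigl(z_0e^{i\omega t}\bigr)=\Phi(\omega)z_0e^{i\omega t},\qquad\omega\in\theta+\kappa\mathbb Z,\quad z_0\in\C^{p+q}.$$
These exponentials form an orthogonal basis. The coefficients of $\tilde z(\zeta)$ in this basis are the values $\hat z(\omega)/h$ of the Fourier transform. By Parseval's identity, $\int_0^\infty F\,dt$ is the mean of $\langle\Theta\tilde z,\tilde z\rangle$ over $\T$. The family $\Theta$ is real and norm continuous, and each $\Theta(\zeta)-\Gamma$ is compact.

For each $\zeta$ there is an operator $S$ of finite rank such that $\Theta(\zeta)$ is uniformly negative on the graph $v=Sw$. Indeed, choose $m$ so that $s=0$ and $\Phi_{22}\le-\Gamma_w/2$ at the harmonics with $|k|>m$. On the other harmonics the form has at least $(2m+1)q$ negative squares, so it is negative on the graph of some matrix. Extend this matrix by zero. Uniform negativity persists under small changes of $\zeta$ and of $S$.

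Let $E_l$ be the orthogonal projector onto step functions with $2^l$ equal steps. It commutes with $\Gamma$, and $E_lSE_l\to S$ in norm. Denote by $\Pi(\zeta)$ the compression of $\Theta(\zeta)+2\delta I$ to these step functions. Using the compactness of $\T$, we can choose $\delta>0$ with $2\delta I\le\Gamma_w$, and then a large $l$, such that:
\begin{enumerate}
\item[(i)] $\Pi(\zeta)$ has at least $2^lq$ negative eigenvalues for every $\zeta$;
\item[(ii)] $\Pi(\zeta_0)[v,0]<0$ for some $\zeta_0$ and some step function $v$;
\item[(iii)] $\|(\Theta-\Gamma)-E_l(\Theta-\Gamma)E_l\|\le\delta$ on $\T$.
\end{enumerate}
For (ii), approximate a negative control harmonic at a concave frequency by step functions. Property (iii) holds because the operators $\Theta(\zeta)-\Gamma$ form a norm compact family of compact operators.

Apply Theorem \ref{circle} to $\Pi$ and $T=\zeta I$. With the resulting polynomial $Q$, put $\tilde v=\zeta Q(\zeta)E_l\tilde w$. Write $\tilde z=z'+(0,w'')$, where $z'=E_l\tilde z$. By (iii) and \eqref{Q},
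$$\langle\Theta\tilde z,\tilde z\rangle\le\langle\Theta z',z'\rangle-\langle\Gamma_ww'',w''\rangle+\delta\|\tilde z\|^2\le-\delta\|\tilde z\|^2.$$
So \eqref{perf} holds for this rule.

It remains to obtain a controller of the form \eqref{con}. Extend $w$ by zero to negative times. Since $\zeta$ is the delay by $h$, our rule is
$$v(t)=\int_0^\infty g(t,\tau)w(t-\tau)\,d\tau,$$
where $g$ is real, bounded, $h$-periodic in $t$, and zero for large $\tau$. For any kernel that is $h$-periodic in $t$, the Cauchy--Schwarz inequality gives
$$|v(t)|^2\le\psi(t)\int_0^\infty|g(t,\tau)|^2e^{2\tau}d\tau,\qquad\psi(t)=\int_0^\infty e^{-2\tau}|w(t-\tau)|^2d\tau.$$
The maximum of $\psi$ over one period is at most $e^{4h}$ times its mean over the next, and $\int\psi=\|w\|^2/2$. Hence the squared operator norm is at most a constant times $\int_0^h\int_0^\infty|g|^2e^{2\tau}d\tau\,dt$.

The functions $e^{-j\tau}$, $j\ge1$, span a dense subspace of $L_2(0,\infty)$. We may therefore replace $g$ by a finite sum $\sum_{j\ge2}C_j(t)e^{-j\tau}$, with real continuous $h$-periodic $C_j$, and keep \eqref{perf} with a smaller $\epsilon$. Now
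$$u=Kx+\sum_jC_j(t)\eta_j,\qquad\dot\eta_j=-j\eta_j+w.$$
The variables $\xi_j=\eta_j-B_w^+x$ satisfy
$$\dot\xi_j=-j(\xi_j+B_w^+x)-B_w^+(Ax+B_uu),$$
so this is a periodic controller \eqref{con} that measures only $x$. In the variables $(x,\eta)$ the closed loop is triangular and exponentially stable.

\emph{Choice of the period.} We have $\int_0^\kappa s_h=\int_\R s$. So $s_h\ge0$ implies $\int s\ge0$. If this integral is zero, the open set $\{s_h>0\}$ is empty. Then $s(\theta)=-\sum_{k\ne0}s(\theta+k\kappa)$ is upper as well as lower semicontinuous, and so $s\equiv0$. Conversely, $s\equiv0$ gives $s_h\equiv0$. Finally, the Riemann sums $\kappa s_h$ tend to $\int s$ uniformly as $h\to\infty$. This completes the proof of the following theorem.

\begin{theorem}\label{periodic}
In case \eqref{sf}, suppose that there is a concave frequency. An admissible $h$-periodic controller exists if and only if
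$$\sum_{k\in\mathbb Z}s(\theta+2\pi k/h)\ge0\quad\text{for all }\theta\in\R.$$
One exists for some $h$ if and only if $s\equiv0$ or $\int_\R s(\omega)\,d\omega>0$.
\end{theorem}

\section{A Numerical Example}

Let $\alpha,\ell>0$. Take the system
$$\dot x_1=x_1+u_1+2w,\qquad\dot x_2=-x_2+u_2,\qquad\dot x_3=-x_3+u_3,\qquad y=x,$$
and the form
$$F=\frac{1+\alpha^2}3\,x_1^2-(1+\ell^2)(x_2^2+x_3^2)+|u|^2-w^2.$$
The concave frequencies are those with $|\omega|<\ell$. The matrix $JR-i\omega J$ splits into three blocks of size $2\times2$. One has positive trace and determinant $\alpha^2-\omega^2$. The other two have negative trace and determinant $\ell^2-\omega^2$. Hence
$$s=2\cdot\mathbf 1_{(-\ell,\ell)}-\mathbf 1_{[-\alpha,\alpha]}.$$
By Theorems \ref{state} and \ref{periodic}, an admissible time-invariant controller exists exactly when $\alpha<\ell$, and an admissible periodic one exactly when $\alpha<2\ell$.

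Let an admissible time-invariant controller have order $k$, and let $f$ be the closed loop transfer function from $w$ to $u_1$. It has at most $k+3$ poles, all in the left half-plane. Stability of $x_1$ requires $f(1)=-2$. For $|\omega|\ge\ell$ we have $F\ge|u_1|^2-|w|^2$ on $P_\omega$, so $|f(i\omega)|<1$ there.

The function $\lambda=2\ell z/(1-z^2)$ maps the unit disc conformally onto the plane slit along these two rays. It preserves the sign of the real part, and it sends $\rho=\sqrt{1+\ell^2}-\ell$ to $\lambda=1$. The poles $z_j$ of $f(\lambda(z))$ in the disc have $\re z_j<0$, which gives
$$\Bigl|\frac{\rho-z_j}{1-\bar z_j\rho}\Bigr|\ge\rho\ge e^{-\ell}.$$
Multiply $f(\lambda(z))$ by the Blaschke factors of these poles and apply the maximum principle. We get $2e^{-(k+3)\ell}\le1$, that is,
$$k\ge\frac{\ln2}{\ell}-3.$$
So the order in Theorem \ref{main} cannot be bounded in terms of the dimensions of the system.

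For instance, let $\ell=0.001$. If $\alpha=0.0005$, inequality \eqref{ric} is solvable and admissible time-invariant controllers exist, but each of them has order at least $691$. In particular no static feedback is admissible. If $\alpha=0.0015$, inequality \eqref{ric} has no solution and no time-invariant controller is admissible, but a periodic one is.

\section{Conclusion}

The strict infinite horizon $H_\infty$ problem with an arbitrary quadratic form falls into two cases. Without a concave frequency it is convex, and the order of the plant suffices. With a concave frequency it is solvable exactly when it is solvable at each frequency separately. For state feedback \eqref{sf} in the second case, the minimum of the counting function $s$ decides the time-invariant problem, and its integral decides the periodic problem unless $s\equiv0$. We have not determined the least order of an admissible controller, and the non-strict inequality is not covered by our method.

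\end{document}
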